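\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{remark}{\sc Remark}
\newcommand{\mle}{\hat{\theta}_{n}}
\newcommand{\est}[1]{\hat{\theta}_{n}^{(#1)}}
\newcommand{\tth}{\tilde{\theta}_{n}}
\newcommand{\vtx}{\theta_{n}^{\ast}}
\newcommand{\info}{\tilde{I}_{0}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Convergence Rate of the $K$-Step\\[2pt]
Maximum Likelihood Estimate in Semiparametric Models}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:} Cheng (2007) showed that an explicit number of Newton steps, computed from finite differences of the log-profile
likelihood, brings an initial estimate within $O_{P}(n^{-3/4}\vee n^{-r-1/4})$ of the maximum likelihood estimate (MLE), where $n^{-r}$ is the
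convergence rate of the nuisance parameter. We give a short proof of this theorem, with the same assumptions, rate and iteration counts. It rests
on one observation: the error after a step is at most of the order of the square root of the remainder in the quadratic expansion. The step sizes
need no optimization, and parametric and slower nuisance rates are treated together. The same observation, applied at a random step, bounds all
later iterates simultaneously.

\vspace{6pt}
\noindent{\it Key words and phrases:} Finite Differences, $K$-Step Estimate, Newton's Method, Profile Likelihood, Semiparametric Models.
\end{quotation}

\section{Introduction}

Consider an i.i.d.\ sample $X_{1},\ldots,X_{n}$ from $P_{\theta_{0},\eta_{0}}$, in a model with a Euclidean parameter
$\theta\in\Theta\subset\mathbb{R}^{d}$ and an infinite dimensional nuisance parameter $\eta\in\mathcal{H}$. The MLE $\mle$ maximizes the profile
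likelihood $pl_{n}(\theta)=\sup_{\eta\in\mathcal{H}}lik_{n}(\theta,\eta)$, which can often be evaluated but need not be differentiable. Cheng
(2007) proposed to approximate $\mle$ by the iteration
\begin{equation}
\est{k}=\est{k-1}+\Pi_{n}(\est{k-1},t_{n,k})^{-1}\,\Gamma_{n}(\est{k-1},s_{n,k}),\qquad k=1,2,\ldots,\label{scheme}
\end{equation}
where $\Gamma_{n}$ and $-\Pi_{n}$ are first and second forward difference quotients of $n^{-1}\log pl_{n}$, with step sizes $s_{n,k}$ and
$t_{n,k}$. The main result of that paper, its theorem~2, gives the accuracy that (\ref{scheme}) eventually attains and a number of steps
sufficient to attain it. For parametric antecedents, see Janssen, Jure\v{c}kov\'{a} and Veraverbeke (1985) and Robinson (1988).

The proof in Cheng (2007) expands $\Gamma_{n}$, the increments of $\Gamma_{n}$, and $\Pi_{n}$, and re-expands the profile likelihood around
$\mle$. A second lemma compares $\Gamma_{n}$ at the current iterate with $\Gamma_{n}$ at $\mle$. The resulting bound is then minimized over both
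step sizes in four regimes. The closest later work known to us is Cheng (2013). Its lemma~1 distinguishes three stages, each with its own pair of
step sizes, and its theorem~2 gives a piecewise formula for the rate at every fixed $k$.

Our proof measures the error from the vertex of the approximating quadratic, so that the difference quotients are needed only at the current
iterate. Suppose that the current error has order $w$, and write the order of the remainder at that distance as $s^{2}$. With step size $s$, the
first differences are off by $O_{P}(s)$. With step size $w$, the second differences are off by $O_{P}(s^{2}/w^{2})$. Since $s$ is smaller than
$w$, the next error is $O_{P}(s+w\cdot s^{2}/w^{2})=O_{P}(s)$. This one calculation replaces both lemmas and all the regimes. It also handles the
fully iterated estimate, for which bounds at each fixed $k$ do not suffice, because their constants could grow with $k$.

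The rates and iteration counts are Cheng's, and the tools are classical. Recovering the vertex of a quadratic from differences of the
log-likelihood is Le Cam's construction; see Le Cam and Yang (2000). The matrix $\Pi_{n}$ is the observed profile information of Murphy and van
der Vaart (1999). The error identity for a Newton step with inexact derivatives underlies the local improvement theorems of Dennis and Walker
(1984) and Kelley (1995). Taking a forward difference step equal to the square root of the noise level is a standard rule; see, e.g., Berahas,
Byrd and Nocedal (2019). What we add is the short route to the theorem and the uniformity in $k$.

Section 2 states the assumptions, section 3 states the theorem, and section 4 evaluates it in three models. The proof is in section 5. It uses
no result from the papers above.

\section{Background and Assumptions}

We first fix the notation and then state the two hypotheses of Cheng's theorem.

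\subsection{Preliminary}

Let $\tilde{\ell}_{0}$ be the efficient score function for $\theta$ at $(\theta_{0},\eta_{0})$. We need only that it has mean zero and a finite,
positive definite covariance matrix $\info$. The point $\theta_{0}$ is interior to $\Theta$, and $\mathbb{P}_{n}f=n^{-1}\sum_{i}f(X_{i})$. The
exponent $r>1/4$ is the convergence rate of the nuisance parameter; it enters only through (\ref{plexp}) and (\ref{mleexp}) below. Put
\[
\rho=r\wedge\tfrac12,\qquad \sigma_{n}=n^{-\rho-1/4}=n^{-3/4}\vee n^{-r-1/4}.
\]
Let $Q_{n}=n^{-1}\log pl_{n}$ and $D_{i}^{h}f(\theta)=\{f(\theta+hv_{i})-f(\theta)\}/h$, where $v_{1},\ldots,v_{d}$ is the standard basis. The
quantities in (\ref{scheme}) are
\[
[\Gamma_{n}(\theta,s)]_{i}=D_{i}^{s}Q_{n}(\theta),\qquad[\Pi_{n}(\theta,t)]_{ij}=-D_{i}^{t}D_{j}^{t}Q_{n}(\theta).
\]
If a step meets a singular matrix or needs a value of $Q_{n}$ outside $\Theta$, that iterate and all later ones are undefined, and we count their
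errors as $+\infty$. An $O_{P}$ bound therefore includes the assertion that the iterates concerned exist with probability tending to one. For
positive, possibly random, sequences, $x_{n}\asymp y_{n}$ means $x_{n}=O_{P}(y_{n})$ and $y_{n}=O_{P}(x_{n})$.

\subsection{Assumptions}

As in Cheng (2007), we assume that every random sequence $\tth=\theta_{0}+o_{P}(1)$ satisfies
\begin{equation}
\begin{split}
Q_{n}(\tth)={}&Q_{n}(\theta_{0})+(\tth-\theta_{0})^{T}\mathbb{P}_{n}\tilde{\ell}_{0}
-\tfrac12(\tth-\theta_{0})^{T}\info(\tth-\theta_{0})\\
&+O_{P}\bigl(n^{-1}g_{r}(\|\tth-\mle\|)\bigr),
\end{split}\label{plexp}
\end{equation}
where
\[
g_{r}(w)=\begin{cases}nw^{3}\vee n^{1-2r}w\vee n^{1/2-2r},&1/4<r<1/2,\\ nw^{3}\vee n^{-1/2},&r\geq1/2,\end{cases}
\]
and that
\begin{equation}
\sqrt{n}(\mle-\theta_{0})=\sqrt{n}\,\info^{-1}\mathbb{P}_{n}\tilde{\ell}_{0}+O_{P}(n^{-1/2}+n^{1/2-2r}).\label{mleexp}
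\end{equation}
Conditions on the model that lead to these expansions are given by Cheng and Kosorok (2008). We assume no smoothness of $Q_{n}$.

\section{Main Results}

We specify the step sizes by a single recursion and then state the theorem.

\subsection{Initial Estimate and Step Sizes}

Let $\est{0}-\theta_{0}=O_{P}(n^{-\psi})$, where $0<\psi\leq1/2$. Define
\begin{equation}
a_{0}=\psi,\qquad b_{k}=\tfrac12a_{k-1}+(a_{k-1}\wedge\rho),\qquad a_{k}=b_{k}\wedge\tfrac12.\label{rec}
\end{equation}
The simplest step sizes are $t_{n,k}=n^{-a_{k-1}}$, an accuracy already secured, and $s_{n,k}=n^{-b_{k}}$, the accuracy sought next. More
generally, we allow any step sizes, possibly random, such that
\begin{equation}
C_{n}^{-1}n^{-b_{k}}\leq s_{n,k}\leq C_{n}n^{-b_{k}},\qquad C_{n}^{-1}n^{-a_{k-1}}\leq t_{n,k}\leq C_{n}n^{-a_{k-1}/2},\label{steps}
\end{equation}
where $C_{n}=O_{P}(1)$ does not depend on $k$. This includes the orders called optimal in Cheng (2007). There $s_{n,k}$ is as above, while
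$t_{n,k}$ has order $n^{-a_{k-1}}$ if $a_{k-1}\leq\rho$ and order $n^{-\rho}$ otherwise. It also includes the different choice of $t_{n,k}$ in
Cheng (2013).

\subsection{$K$-step MLE}

Write $\mathrm{int}[x]=\lceil x\rceil\vee0$, and set
\[
K=\mathrm{int}\left[\frac{\log(\psi/\rho)}{\log(2/3)}\right]+\mathrm{int}\left[\frac{\log(4\rho/(4\rho-1))}{\log2}-1\right]+1.
\]
For $1/4<r<1/2$, this is the count $M$ of Cheng (2007). For $r\geq1/2$, the middle term vanishes, and $K$ is the count
$N=\mathrm{int}[\log(2\psi)/\log(2/3)]+1$ of that paper.

\begin{theorem}\label{main}
Assume (\ref{plexp}) and (\ref{mleexp}). Start (\ref{scheme}) at an $n^{\psi}$-consistent estimate, $0<\psi\leq1/2$, and use step sizes satisfying
(\ref{steps}). Then $\est{k}-\mle=O_{P}(n^{-b_{k}})$ for each fixed $k\geq1$, and
\begin{equation}
\est{K}-\mle=O_{P}(n^{-3/4}\vee n^{-r-1/4}).\label{finite}
\end{equation}
Moreover,
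\begin{equation}
\sup_{k\geq K}\|\est{k}-\mle\|=O_{P}(n^{-3/4}\vee n^{-r-1/4}).\label{uniform}
\end{equation}
\end{theorem}

This contains all three assertions of theorem~2 in Cheng (2007). By (\ref{finite}), $\est{N}-\mle=O_{P}(n^{-3/4})$ when $r\geq1/2$, and
$\est{M}-\mle=O_{P}(n^{-r-1/4})$ when $1/4<r<1/2$. By (\ref{uniform}),
\[
\est{\infty}-\mle=O_{P}(n^{-3/4}\vee n^{-r-1/4}),
\]
whether the fully iterated estimate $\est{\infty}$ is taken to be the limit of the iterates (when it exists), any limit point, or the iterate at
any data-dependent index $k\geq K$. As in the original theorem, the conclusions are upper bounds.

\section{Examples}

We evaluate (\ref{rec}) in the three models of Cheng (2007). Their regularity conditions and values of $r$ are in Cheng and Kosorok (2008).
\begin{center}
\begin{tabular}{lcclc}
\hline
Model&$r$&$\psi$&$b_{1},b_{2},\ldots$&$K$\\
\hline
Cox regression, right censored data&$1/2$&$1/2$&$3/4$&1\\
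Cox regression, current status data&$1/3$&$1/4$&$3/8,\ 25/48,\ 7/12$&3\\
Partly linear model, current status data&$2/5$&$1/4$&$3/8,\ 9/16,\ 13/20$&4\\
\hline
\end{tabular}
\end{center}
Each sequence is constant from its last displayed term on. In the third model the final rate is reached one step before $K$, in agreement with
the formula of Cheng (2013). Thus $K$ steps always suffice, but fewer sometimes do.

\section{Appendix}

We begin by rewriting the assumptions. Let $\vtx=\theta_{0}+\info^{-1}\mathbb{P}_{n}\tilde{\ell}_{0}$. Completing the square in (\ref{plexp})
gives
\begin{equation}
Q_{n}(\theta)=c_{n}-\tfrac12(\theta-\vtx)^{T}\info(\theta-\vtx)+R_{n}(\theta),\label{square}
\end{equation}
where $c_{n}$ does not depend on $\theta$ and $R_{n}$ is the remainder in (\ref{plexp}). Assumption (\ref{mleexp}) says that
$\mle-\vtx=O_{P}(n^{-2\rho})$. Since $\rho>1/4$, it follows that
\begin{equation}
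\mle-\vtx=O_{P}(\sigma_{n}).\label{vertex}
\end{equation}
As $\mathbb{P}_{n}\tilde{\ell}_{0}=O_{P}(n^{-1/2})$, both $\vtx$ and $\mle$ are within $O_{P}(n^{-1/2})$ of $\theta_{0}$.

Next let
\[
\varphi_{n}(w)=\sqrt{w}\,(w\vee n^{-\rho}).
\]
Then $\varphi_{n}(n^{-1/2})=\sigma_{n}$, and both cases in the definition of $g_{r}$ read $n^{-1}g_{r}(w)=\varphi_{n}(w\vee n^{-1/2})^{2}$. The
function $\varphi_{n}$ is increasing, and $\varphi_{n}(Cw)\leq C^{3/2}\varphi_{n}(w)$ for $C\geq1$. Hence, if $u_{n}=o_{P}(1)$ and
$n^{-1/2}=O_{P}(u_{n})$,
\begin{equation}
R_{n}=O_{P}(\varphi_{n}(u_{n})^{2})\quad\text{at any random point within $O_{P}(u_{n})$ of $\mle$}.\label{rem}
\end{equation}

\begin{lemma}\label{one}
Let $\tth-\mle=O_{P}(w_{n})$, where $w_{n}$ may be random and $n^{-1/2}\leq w_{n}=o_{P}(1)$. Let $\tth^{+}$ be the result of one step of
(\ref{scheme}) from $\tth$, with step sizes such that $s_{n}\asymp\varphi_{n}(w_{n})$, $w_{n}=O_{P}(t_{n})$ and $t_{n}=O_{P}(\sqrt{w_{n}})$. Then
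\[
\tth^{+}-\mle=O_{P}(\varphi_{n}(w_{n})).
\]
\end{lemma}

\noindent{\it Proof of lemma~\ref{one}:} Write $w,s,t$ for $w_{n},s_{n},t_{n}$. By (\ref{vertex}), $e=\tth-\vtx$ is $O_{P}(w)$. Since
$w\geq n^{-1/2}$ and $\rho>1/4$,
\begin{equation}
\delta:=\varphi_{n}(w)/w=\sqrt{w}\vee(n^{-\rho}/\sqrt{w})=o_{P}(1).\label{delta}
\end{equation}
In particular $s\asymp\delta w=o_{P}(w)$. So the finitely many points used by $\Gamma=\Gamma_{n}(\tth,s)$ are within $O_{P}(w)$ of $\mle$, and
those used by $\Pi=\Pi_{n}(\tth,t)$ are within $O_{P}(t)$. We difference the quadratic in (\ref{square}) exactly and bound each value of $R_{n}$
by (\ref{rem}):
\begin{align*}
[\Gamma+\info e]_{i}&=-\tfrac{s}{2}[\info]_{ii}+O_{P}(\varphi_{n}(w)^{2}/s)=O_{P}(s),\\
\Pi-\info&=O_{P}(\varphi_{n}(t)^{2}/t^{2})=O_{P}\bigl(t\vee(n^{-2\rho}/t)\bigr)=O_{P}(\delta\vee\delta^{2})=O_{P}(\delta).
\end{align*}
The second line uses $t=O_{P}(\sqrt{w})$ and $1/t=O_{P}(1/w)$. It shows that $\Pi$ is invertible with probability tending to one, and that
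$\Pi^{-1}=O_{P}(1)$. Therefore
\[
\tth^{+}-\vtx=e+\Pi^{-1}\Gamma=\Pi^{-1}\{(\Pi-\info)e+(\Gamma+\info e)\}=O_{P}(\delta w+s)=O_{P}(\varphi_{n}(w)).
\]
By (\ref{vertex}) and $\sigma_{n}\leq\varphi_{n}(w)$, we may replace $\vtx$ by $\mle$. $\Box$

\medskip
\noindent{\it Proof of theorem~\ref{main}:} Let $E_{k}=\|\est{k}-\mle\|$, so that $E_{0}=O_{P}(n^{-a_{0}})$. Since
$\varphi_{n}(n^{-a_{k-1}})=n^{-b_{k}}\leq n^{-a_{k}}$, lemma~\ref{one} with $w_{n}=n^{-a_{k-1}}$ gives $E_{k}=O_{P}(n^{-b_{k}})$ by induction on
$k$.

We now count the steps. By definition $K=K_{1}+K_{2}+1$, where $K_{1}$ and $K_{2}$ are the least nonnegative integers with
\[
(3/2)^{K_{1}}\psi\geq\rho,\qquad 2\rho-2^{-K_{2}}\rho\geq1/2.
\]
The sequence $a_{k}$ increases until it is capped at $1/2$, and then stays there. Apart from the cap, (\ref{rec}) multiplies $a_{k}$ by $3/2$
while $a_{k}<\rho$, and halves its distance to $2\rho$ once $a_{k}\geq\rho$. Hence $a_{K_{1}}\geq\rho$ and
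$a_{K_{1}+j}\geq(2\rho-2^{-j}\rho)\wedge\frac12$ for $j\geq0$. It follows that
\begin{equation}
a_{k-1}=1/2\quad\text{and}\quad n^{-b_{k}}=\sigma_{n}\qquad\text{for all }k\geq K,\label{final}
\end{equation}
which proves (\ref{finite}).

For (\ref{uniform}), it suffices to show that $P(\sup_{k\geq K}E_{k}>L_{n}\sigma_{n})\to0$ for every deterministic sequence $L_{n}\to\infty$.
Decreasing $L_{n}$ enlarges this event, and $\sigma_{n}=o(n^{-1/2})$, so we may assume $L_{n}\sigma_{n}\leq n^{-1/2}$. Let $\tau$ be the first
$k\geq K$ with $E_{k}>L_{n}\sigma_{n}$, and let $\tau=K$ if there is none. Then
\[
E_{\tau-1}\leq E_{K-1}\vee n^{-1/2}=O_{P}(n^{-1/2}).
\]
By (\ref{steps}) and (\ref{final}), lemma~\ref{one} applies to the random sequence $\tth=\est{\tau-1}$, with $w_{n}=n^{-1/2}$ and step sizes
$s_{n,\tau}$ and $t_{n,\tau}$. Thus $E_{\tau}=O_{P}(\sigma_{n})$, and
\[
P\Bigl(\sup_{k\geq K}E_{k}>L_{n}\sigma_{n}\Bigr)=P(E_{\tau}>L_{n}\sigma_{n})\to0.\quad\Box
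\]

The following remarks are not needed for the proof.

\begin{remark}\rm
Cheng (2007) writes the step sizes in terms of the unobserved error $E_{k-1}$, whereas (\ref{steps}), like Cheng (2013), uses its guaranteed
order. The literal choice is covered too. Apply lemma~\ref{one} with the random $w_{n}=E_{k-1}\vee n^{-1/2}$. The same induction gives
$E_{k}=O_{P}(\varphi_{n}(w_{n}))=O_{P}(n^{-b_{k}})$, and at step $\tau$ we have $w_{n}\asymp n^{-1/2}$.
\end{remark}

\begin{remark}\rm
Assumption (\ref{mleexp}) can be replaced by consistency of $\mle$. We used it only through (\ref{vertex}), and this follows from the usual
comparison of the criterion at two points, as in the proof of theorem 5.23 of van der Vaart (1998). Indeed, let $x=\|\mle-\vtx\|=o_{P}(1)$ and
$w=x\vee n^{-1/2}$. The inequality $Q_{n}(\mle)\geq Q_{n}(\vtx)$, with (\ref{square}) and (\ref{rem}), gives $x=O_{P}(\varphi_{n}(w))$, which is
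$o_{P}(w)$ by (\ref{delta}). Hence $w=n^{-1/2}$ with probability tending to one, and $x=O_{P}(\sigma_{n})$.
\end{remark}

\section*{References}

\begin{description}
\item Berahas, A. S., Byrd, R. H. and Nocedal, J. (2019). Derivative-free optimization of noisy functions via quasi-Newton methods.
{\it SIAM Journal on Optimization} {\bf 29} 965--993.

\item Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.

\item Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? {\it Scandinavian Journal of Statistics}
{\bf 40} 592--618. (Statements and numbering are cited from the preprint, arXiv:1009.2111.)

\item Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. {\it Annals of Statistics}
{\bf 36} 1819--1853.

\item Dennis, J. E. and Walker, H. F. (1984). Inaccuracy in quasi-Newton methods: local improvement theorems. {\it Mathematical Programming
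Study} {\bf 22} 70--85.

\item Janssen, P., Jure\v{c}kov\'{a}, J. and Veraverbeke, N. (1985). Rate of convergence of one- and two-step M-estimators with applications to
maximum likelihood and Pitman estimators. {\it Annals of Statistics} {\bf 13} 1222--1229.

\item Kelley, C. T. (1995). {\it Iterative Methods for Linear and Nonlinear Equations}. SIAM, Philadelphia.

\item Le Cam, L. and Yang, G. L. (2000). {\it Asymptotics in Statistics: Some Basic Concepts}, 2nd edition. Springer, New York.

\item Murphy, S. A. and van der Vaart, A. W. (1999). Observed information in semi-parametric models. {\it Bernoulli} {\bf 5} 381--412.

\item Robinson, P. M. (1988). The stochastic difference between econometric statistics. {\it Econometrica} {\bf 56} 531--548.

\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.
\end{description}

\end{document}
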